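\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\topsum}{\mathbin{\models}}
\newcommand{\Z}{\mathbb{Z}}

\title{Consistency and Geometric Scores in Social Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social ranking solution turns a ranking of some coalitions of $n$ individuals into a comparison of the individuals. Suzuki, Aleandri and Moretti characterized the lex-cel solution by six axioms and its sign variant by four. We strengthen both theorems in their original finite model. Neutrality can be deleted from one of their two characterizations of sign lex-cel. Without independence of the addition of the worst sets, the other five axioms still force lex-cel on all rankings of at most $2^{n-2}$ coalitions, and this bound is exact. Our main result keeps only neutrality, weak coalitional anonymity and any two of their three consistency axioms. Let $n\geq23$ and $M=\lfloor 2^{(n-13)/10}\rfloor$. On rankings of at most $M$ coalitions, such a solution is either always indifferent or refines a scoring rule with geometric weights. On rankings with $m$ coalitions and $l$ classes such that $2^{l-1}m\leq M$, we determine all these solutions, including how they break ties. Neither continuity nor transitivity is assumed. Some bound on the size of the rankings is necessary.
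\end{abstract}

\section{Introduction}

Researchers and athletes are often observed only through the results of their teams. A \emph{social ranking solution} (SRS) uses a ranking of these teams, or coalitions, to compare their members. Usually few of the possible coalitions ever form, and the evidence comes in separate batches. \emph{Consistency} asks that a conclusion supported by two batches should survive when they are pooled.

Suzuki, Aleandri and Moretti \cite{SAM} study three ways of pooling: one ranking may be placed above the other, or the two may be aligned at the top, or at the bottom. The resulting axioms are called CCON, TCON and BCON. Their Theorem 3 characterizes lex-cel, which counts appearances in the best class and consults lower classes only to break ties. It uses CCON, TCON, two symmetry axioms (NT and WCA), and two axioms that give priority to better classes (WUVIP and IAWS).

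These last two axioms are strong. Suppose that researcher $a$ belongs to one excellent team, while researcher $b$ belongs to no excellent team but to fifty very good ones. WUVIP puts $a$ first by assumption, and IAWS says that no amount of lower-ranked evidence can overturn a strict comparison. A committee may accept consistency and reject such priorities. Which solutions can it use?

One answer is to give $r^{k-1}$ points for each appearance in the $k$th class, where $r>0$ is fixed. We show that on a range of rankings whose size is exponential in the number $n$ of individuals, this is essentially the only answer. Our results are as follows.

\begin{itemize}
\item Sign lex-cel is characterized by the three axioms CCON, AIAW and IDWS (Theorem \ref{thm:SL}). Theorem 1 of \cite{SAM} also assumes NT.
\item Without IAWS, the other five axioms for lex-cel determine all its comparisons except those of one extreme kind. In particular, they force lex-cel on rankings of at most $2^{n-2}$ coalitions (Theorem \ref{thm:L}). This bound is exact.
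\item Suppose that only NT, WCA and any two of the three consistencies hold, and let $n\geq23$ and $M=\lfloor2^{(n-13)/10}\rfloor$. On rankings of at most $M$ coalitions, the SRS is either always indifferent or respects every strict comparison of one geometric score or of its negative. On rankings with $m$ coalitions and $l$ classes such that $2^{l-1}m\leq M$, it equals a member of an explicit family, the \emph{lexicographic geometric solutions}. All members of this family satisfy the axioms (Theorem \ref{thm:main}).
\end{itemize}

The difficulty in the last result is that the population is fixed and a coalition can be ranked only once. The usual arguments for scoring rules replicate the data arbitrarily often, which is impossible here. Indeed, the conclusion is false without a size bound (Proposition \ref{prop:star}). The bounds disappear if the SRS is required to extend to a sufficiently large population (Corollary \ref{cor:ext}).

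Section \ref{sec:srs} presents the model and the solutions. Sections \ref{sec:con} and \ref{sec:comp} give the axioms and their first consequences. Section \ref{sec:main} proves the theorems and examines their hypotheses, and Section \ref{sec:end} concludes. Two proofs are deferred to the appendices.

\subsection*{Related literature}

The social ranking problem is studied in \cite{MO}, and lex-cel is due to \cite{BLM}. Suzuki and Horita \cite{SH} introduced consistency under \emph{every} way of pooling and used it, with symmetry and dominance axioms, to characterize lex-cel and its dual. After \cite{SAM}, consistency was applied to a Borda-type SRS \cite{SMR} and to profiles of coalitional rankings \cite{Suz}. The first of these papers allows coalitions to be repeated and the second has infinitely many individuals, so the supply of coalitions is unlimited in both.

In voting with an unbounded electorate, consistency leads to scoring rules \cite{Smith,Young,Myerson}. Kondratev, Ianovski and Nesterov \cite{KIN} single out geometric rules among scoring rules, and the link between stationarity and geometric weights goes back to Koopmans \cite{Koop}. The closest algebraic result is Wang's classification of the shift-invariant orders on integer Laurent polynomials \cite[Section 4]{Wang}. It is the unbounded counterpart of Theorem \ref{thm:main}, and our recursion through minimal polynomials is the same idea. What we add is that a polynomially bounded supply of coalitions already forces the geometric score.

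On a finite domain, additivity does not in general give a representation by weights \cite{KPS}; stronger cancellation conditions are needed \cite{Scott}. We derive them from the Steinitz lemma \cite{GS}, used to keep partial sums small as in integer programming \cite{EW}. We also use greedy expansions in the manner of R\'enyi \cite{Renyi}.

\section{Social ranking solutions}\label{sec:srs}

We work in the model of \cite{SAM}. Let $X$ be a set of $n\geq3$ individuals, and put $N:=2^{n-2}$. A \emph{coalition} is a nonempty subset of $X$. A \emph{ranking} $\succsim$ is a weak order on a nonempty family of coalitions.\footnote{Admitting the empty ranking changes nothing. In all our theorems $x$ and $y$ are tied at $\{\{x,y\}\}$, so consistency ties them at the empty ranking.} We write it as $\Sigma_1\succ\cdots\succ\Sigma_l$, listing its equivalence classes from best to worst. Its \emph{size} is the number of coalitions it ranks. Let $x_k$ be the number of coalitions in $\Sigma_k$ that contain $x$, and let $\dot x_k:=\min\{x_k,1\}$.

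\begin{definition}
An \emph{SRS} $R$ assigns to each ranking $\succsim$ a reflexive and complete relation $R_\succsim$ on $X$, with strict part $P_\succsim$ and symmetric part $I_\succsim$.
\end{definition}

\begin{definition}
\emph{Lex-cel} $R^L$ orders individuals lexicographically by $(x_1,\dots,x_l)$, larger vectors being better. \emph{Sign lex-cel} $R^{SL}$ does the same with $(\dot x_1,\dots,\dot x_l)$.
\end{definition}

\begin{definition}\label{def:LG}
A \emph{criterion} is a triple $(\varepsilon,r,j)$ consisting of a sign $\varepsilon\in\{1,-1\}$, a real $r>0$ and an integer $j\geq0$. It gives $x$ the score
\[
s(x):=\varepsilon\sum_{k=1}^{l}\binom{k-1}{j}r^{k-1}x_k .
\]
A finite list of criteria is \emph{admissible} if every entry $(\varepsilon,r,j)$ with $j\geq1$ comes after some entry $(\varepsilon',r,j-1)$. The \emph{lexicographic geometric solution} (LG solution) of an admissible list orders individuals by the first score, breaks ties by the second, and so on. The empty list gives total indifference.
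\end{definition}

Fix distinct $x,y\in X$. The \emph{verdict} $v(\succsim)$ of $R$ is $1$, $0$ or $-1$ according as $xP_\succsim y$, $xI_\succsim y$ or $yP_\succsim x$. The \emph{polynomial} of $\succsim$ is
\[
p_\succsim(t):=\sum_{k=1}^{l}(x_k-y_k)t^{k-1}.
\]
Write $\|p\|$ for the sum of the absolute values of the coefficients of $p$. Then $\|p_\succsim\|$ is at most the size of $\succsim$. For the criterion $(\varepsilon,r,j)$,
\begin{equation}\label{eq:score}
s(x)-s(y)=\varepsilon\,\frac{r^j}{j!}\,p_\succsim^{(j)}(r).
\end{equation}

\begin{example}
Since $\|p_\succsim\|<2^n$, the number $p_\succsim(2^{-n})$ has the sign of the lowest nonzero coefficient of $p_\succsim$. So the criterion $(1,2^{-n},0)$ gives lex-cel. The criterion $(1,1,0)$ counts all appearances equally. Following it by $(-1,1,1)$ breaks ties in favor of the better average position. At
\[
\{\{x\}\}\succ\{\{y\},\{y,z\}\}\succ\{\{x,z\}\}
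\]
the polynomial is $(1-t)^2$. Lex-cel prefers $x$ here, while the other two criteria tie $x$ and $y$.
\end{example}

\section{Consistency}\label{sec:con}

Two rankings are \emph{disjoint} if they have no coalition in common. A \emph{sum} of disjoint rankings $\succsim_1,\succsim_2$ is a ranking of the coalitions of both that restricts to each of them. The \emph{concatenation} places all of $\succsim_1$ strictly above all of $\succsim_2$. The \emph{top-aligned sum} $\succsim_1\topsum\succsim_2$ has as its $k$th best class the union of the two $k$th best classes, a missing class being treated as empty. The \emph{bottom-aligned sum} is defined likewise with the $k$th worst classes.

\begin{definition}[\cite{SH,SAM}]
An SRS satisfies \emph{consistency} (CON) if, for all distinct $x,y$ and every sum $\succsim$ of disjoint rankings $\succsim_1,\succsim_2$,
\begin{equation}\label{eq:con}
v(\succsim_1)\,v(\succsim_2)\geq0\quad\Longrightarrow\quad
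v(\succsim)=\sgn\bigl(v(\succsim_1)+v(\succsim_2)\bigr).
\end{equation}
It satisfies CCON, TCON or BCON if \eqref{eq:con} holds for concatenations, top-aligned sums or bottom-aligned sums, respectively.
\end{definition}

We shall often use the following consequence of \eqref{eq:con}: a summand with verdict $0$ can be added or removed without changing the verdict.

\begin{proposition}\label{prop:LG}
Every LG solution satisfies CCON, TCON and BCON. Some LG solutions violate CON.
\end{proposition}

\begin{proof}
Let $\Phi(p)$ be the vector of the score differences \eqref{eq:score} along the list. It is linear in $p$, and the verdict is the sign of its first nonzero entry, or $0$ if there is none. We have
\[
(tp)^{(j)}(r)=rp^{(j)}(r)+jp^{(j-1)}(r).
\]
Suppose that the first $i-1$ entries of $\Phi(p)$ vanish. By admissibility, the same entries of $\Phi(tp)$ vanish, and its $i$th entry is a positive multiple of that of $\Phi(p)$. So $p$ and $tp$ have the same verdict. Each of the three sums has polynomial $t^ap_{\succsim_1}+t^bp_{\succsim_2}$ for some $a,b\geq0$, and \eqref{eq:con} follows by linearity.

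The criterion $(1,\frac12,0)$ ties $x$ and $y$ at $\{\{x\}\}\succ\{\{y\},\{y,z\}\}$ and at $\{\{z\}\}$. It prefers $x$ when $\{\{z\}\}$ is inserted between the other two classes. This violates CON.
\end{proof}

\section{Complementary axioms}\label{sec:comp}

Relative to $(x,y)$, a coalition has \emph{type} $A$ if it contains $x$ but not $y$, type $B$ if it contains $y$ but not $x$, type $C$ if it contains both, and type $D$ otherwise. There are $N$ coalitions of each of the first three types and $N-1$ of the last.

\begin{definition}[\cite{SAM}]
An SRS satisfies:
\begin{itemize}
\item \emph{neutrality} (NT) if renaming the individuals in $\succsim$ renames them accordingly in $R_\succsim$;
\item \emph{weak coalitional anonymity} (WCA) if the verdict on $(x,y)$ is unchanged by any permutation of the coalitions that preserves types;
\item the \emph{weak union very important person property} (WUVIP) if $xP_\succsim y$ whenever $\succsim$ has two classes and $x_1>0=y_1$;
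\item \emph{all indifference all winners} (AIAW) if, at every one-class ranking, $x_1,y_1>0$ implies $xI_\succsim y$, and $x_1>0=y_1$ implies $xP_\succsim y$;
\item \emph{independence of the addition of the worst sets} (IAWS) if strict comparisons persist when a new worst class is appended;
\item \emph{independence of the decomposition of the worst sets} (IDWS) if strict comparisons at a ranking with at least two classes persist when its worst class is split into several classes, all remaining below the others.
\end{itemize}
\end{definition}

LG solutions clearly satisfy NT and WCA. A \emph{copy} of a ranking is a ranking with the same number of coalitions of each type in each class.

\begin{lemma}\label{lem:types}
Under NT and WCA, the verdict depends only on the number of coalitions of each type in each class, and in the same way for all pairs $(x,y)$. Exchanging the types $A$ and $B$ negates it. In particular, $p_\succsim=0$ implies $v(\succsim)=0$.
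\end{lemma}

\begin{proof}
A type-preserving permutation takes a ranking to any of its copies, so WCA applies. NT transfers verdicts between pairs, and the transposition of $x$ and $y$ gives the second claim. If $p_\succsim=0$, this transposition takes $\succsim$ to a copy of itself.
\end{proof}

A vector $w=(w_0,\dots,w_{L-1})\in\mathbb R^L$ acts linearly on polynomials of degree less than $L$ by $w(t^k):=w_k$. Call it \emph{$H$-stationary} if
\[
\sgn w(tp)=\sgn w(p)\quad\text{for all }p\in\Z[t]\text{ with }\deg p\leq L-2,\ \|p\|\leq H .
\]
In that case its \emph{mirror image} $w^*_k:=w_{L-1-k}$ is $H$-stationary as well. Moreover, for $p\in\Z[t]$ with $\deg p<l\leq L$ and $\|p\|\leq H$,
\begin{equation}\label{eq:mirror}
\sgn w^*\bigl(t^{l-1}p(1/t)\bigr)=\sgn w(t^{L-l}p)=\sgn w(p).
\end{equation}

The next result replaces the replication arguments of voting theory. It uses the \emph{Steinitz lemma} \cite{GS}: for any norm on $\mathbb R^L$, a finite sequence of vectors of norm at most $H$ with sum zero can be reordered so that all partial sums have norm at most $LH$.

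\begin{proposition}\label{prop:scoring}
Let $L\geq2$ and $H\geq1$ be integers with $3\bigl((L+1)H+2L\bigr)<N$, and let $R$ satisfy NT and WCA.
\begin{enumerate}
\item If $R$ satisfies TCON, there is $w\in\mathbb R^L$ such that $v(\succsim)=\sgn w(p_\succsim)$ for all pairs and all rankings of size at most $H$ with at most $L$ classes.
\item If $R$ satisfies any two of CCON, TCON and BCON, there is such a $w$ that is $H$-stationary.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:types} we may fix the pair. Call a ranking \emph{small} if its size is at most $Q:=(L+1)H+2L$. As $3Q\leq N-1$, any three small rankings have pairwise disjoint copies.

\textbf{Proof of 1.} We first show that small rankings $\succsim_1,\succsim_2$ with the same polynomial have the same verdict. Obtain $\succsim_3$ from $\succsim_1$ by transposing $x$ and $y$, and replace the three rankings by disjoint copies. Both $\succsim_1\topsum\succsim_3$ and $\succsim_2\topsum\succsim_3$ have polynomial $0$, hence verdict $0$. Since $\topsum$ is associative and commutative, TCON gives
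\[
v(\succsim_1)=v(\succsim_1\topsum\succsim_2\topsum\succsim_3)=v(\succsim_2).
\]

Every $p\in\Z[t]$ of degree less than $L$ with $\|p\|\leq Q-L$ is the polynomial of a ranking of size $\|p\|+L$. Indeed, put one coalition of type $C$ in each of $L$ classes, and add coalitions of type $A$ or $B$ according to the coefficients. Let $f(p)$ be its verdict. Then $f(-p)=-f(p)$. By TCON and the previous paragraph, if $\|p\|\leq LH$ and $\|q\|\leq H$, then
\begin{equation}\label{eq:add}
f(p),f(q)\geq0\quad\Longrightarrow\quad f(p+q)=\max\{f(p),f(q)\}.
\end{equation}

Let $p$ range over the integer polynomials with $\deg p<L$ and $\|p\|\leq H$. Consider the finite system
\[
w(p)>0\ \text{ if }f(p)=1,\qquad w(p)\geq0\ \text{ if }f(p)=0 .
\]
As $f$ is odd, any solution satisfies $\sgn w(p)=f(p)$ for all these $p$, which proves the claim. Suppose that there is no solution. By Motzkin's theorem of the alternative, some nonnegative combination of the polynomials in the system vanishes and gives positive weight to one with $f(p)=1$. The data are integers, so the weights can be taken to be integers. We thus obtain a sequence $p_1,\dots,p_s$, repetitions allowed, with sum $0$, all $f(p_i)\geq0$, and some $f(p_i)=1$. Order it by the Steinitz lemma. Then \eqref{eq:add} applies to each partial sum and the next term, and yields $f(0)=1$. This is a contradiction.

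\textbf{Proof of 2.} Suppose first that TCON is one of the two axioms. Let $\deg p\leq L-2$ and $\|p\|\leq H$, and realize $p$ as above with $L-1$ classes. Under CCON, put a new coalition of type $C$ above this ranking. Under BCON, take its bottom-aligned sum with $L$ strictly ordered new coalitions of type $C$. Either operation preserves the verdict and gives a small ranking with polynomial $tp$. Thus $f(tp)=f(p)$, and $w$ is $H$-stationary.

Now suppose that $R$ satisfies CCON and BCON. The SRS that applies $R$ to the reversed ranking satisfies NT, WCA, CCON and TCON, so it has an $H$-stationary vector $w$. Reversing a ranking with $l$ classes changes $p(t)$ into $t^{l-1}p(1/t)$. By \eqref{eq:mirror}, $w^*$ represents $R$.
\end{proof}

\section{Main results}\label{sec:main}

We begin by removing neutrality from the characterization of sign lex-cel.

\begin{theorem}\label{thm:SL}
An SRS $R$ satisfies CCON, AIAW and IDWS if and only if $R=R^{SL}$.
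\end{theorem}

\begin{proof}
For $R^{SL}$, CCON and AIAW are immediate. For IDWS, only a strict comparison decided in the last class needs attention. There the winner appears and the loser does not, so splitting that class preserves the comparison.

Conversely, let $R$ satisfy the three axioms, and put $S:=\{x,y\}$ and $T:=\{y\}$.

\textbf{One class.} We claim that $v(\Sigma)=\dot x_1-\dot y_1$ for every one-class ranking $\Sigma$. AIAW gives this unless neither $x$ nor $y$ appears in $\Sigma$. In that case $S,T\notin\Sigma$. Suppose that $v(\Sigma)\neq0$; exchanging the roles of $x$ and $y$ if necessary, let $v(\Sigma)=1$.

By AIAW, the one-class rankings $\{S\}$ and $\{S,T\}$ have verdict $0$. Applying CCON, then IDWS, then CCON twice, we find verdict $1$ at each of
\[
\Sigma\succ\{S,T\},\qquad \Sigma\succ\{T\}\succ\{S\},\qquad
\Sigma\succ\{T\},\qquad \{S\}\succ\Sigma\succ\{T\}.
\]
On the other hand, AIAW gives verdict $-1$ at $\Sigma\cup\{T\}$. By CCON the verdict is $-1$ at $\{S\}\succ\Sigma\cup\{T\}$, and by IDWS also at $\{S\}\succ\Sigma\succ\{T\}$. This contradiction proves the claim.

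\textbf{Several classes.} Here we adapt the argument of \cite[Proposition 4]{SAM}. By CCON and the claim, the verdict is $0$ if $\dot x_k=\dot y_k$ for all $k$, and otherwise the initial classes with $\dot x_k=\dot y_k$ can be deleted. It remains to show that $v(\succsim)=1$ when $l\geq2$ and $x_1>0=y_1$. Note that $S\notin\Sigma_1$. Put $\Gamma:=\Sigma_2\cup\dots\cup\Sigma_l\cup\{S\}$. AIAW and CCON give verdict $1$ at $\Sigma_1\succ\Gamma$. If $\succsim$ ranks $S$, IDWS finishes the proof. Otherwise IDWS gives verdict $1$ at $\Sigma_1\succ\dots\succ\Sigma_l\succ\{S\}$, and CCON removes the last class.
\end{proof}

We turn to lex-cel. Call $(x,y)$ \emph{saturated} at $\succsim$ if $xP^L_\succsim y$ and all $N$ coalitions of type $B$ are ranked, strictly below the first class $\Sigma_k$ with $x_k\neq y_k$.

\begin{theorem}\label{thm:L}
Let $R$ satisfy NT, WCA, WUVIP, CCON and TCON. Then $xI^L_\succsim y$ implies $xI_\succsim y$, and $xP^L_\succsim y$ implies $xP_\succsim y$ unless $(x,y)$ is saturated at $\succsim$. In particular, $R_\succsim=R^L_\succsim$ for every ranking of size at most $2^{n-2}$.
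\end{theorem}

\begin{proof}
Ties are covered by Lemma \ref{lem:types}. Call a ranking \emph{good} if $xP^L_\succsim y$ and $(x,y)$ is not saturated. We show by induction on $l$ that good rankings have verdict $1$. Let $a_k$ and $b_k$ be the numbers of coalitions of types $A$ and $B$ in $\Sigma_k$.

\textbf{The case $l=1$.} A class consisting of coalitions of type $A$ has verdict $1$: append the class $\{\{x,y\}\}$, apply WUVIP, and remove that class by CCON. Any other class with $a_1>b_1$ is the top-aligned sum of such a class and one with polynomial $0$, so TCON applies.

\textbf{Reductions for $l\geq2$.} If $a_1=b_1$, delete $\Sigma_1$ by CCON and use induction. So let $a_1>b_1$. Then $b_2+\dots+b_l\leq N-1$.

Suppose that $a_k>b_k$ for some $k\geq2$, or that $a_k=b_k$ for $k=l$. Then $\Sigma_1\succ\dots\succ\Sigma_{k-1}$ is good, and $\Sigma_k\succ\dots\succ\Sigma_l$ is good or has polynomial $0$. Induction and CCON give verdict $1$. We may therefore assume that $a_k\leq b_k$ for all $k\geq2$ and that $a_l<b_l$.

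Choose $S\in\Sigma_1$ of type $A$. If $\Sigma_1\setminus\{S\}$ is nonempty, it has verdict $0$ or $1$ as a one-class ranking. By TCON, it is enough to treat the case $\Sigma_1=\{S\}$. If $l=2$, WUVIP applies.

\textbf{The remaining case.} Let $l\geq3$, and put $e:=b_2-a_2+1\geq1$. Since $a_l<b_l$,
\[
\Bigl(1+\sum_{k\geq2}a_k\Bigr)+e=2+b_2+\sum_{k\geq3}a_k\leq1+\sum_{k\geq2}b_k\leq N .
\]
Hence there is a family $\Gamma$ of $e$ unranked coalitions of type $A$. There is also an unranked coalition $T$ of type $B$. By WUVIP, $\{T\}\succ\Gamma$ has verdict $-1$. If $v(\succsim)\leq0$, then TCON gives verdict $-1$ at
\[
\{S,T\}\succ\Sigma_2\cup\Gamma\succ\Sigma_3\succ\dots\succ\Sigma_l .
\]
By CCON the first class can be deleted. What remains is good, because $a_2+e-b_2=1$, and it has $l-1$ classes. This contradicts the induction hypothesis.

Finally, saturation requires $N$ coalitions of type $B$ and at least one of type $A$. It cannot occur at a ranking of size at most $N$.
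\end{proof}

Theorem 3 of \cite{SAM} follows at once. If $xP^L_\succsim y$, cut the ranking after the first class in which $x$ and $y$ differ. The pair is then not saturated, and IAWS restores the other classes.

We now drop WUVIP as well. For an integer $M\geq2$, let
\[
\mathcal P_M:=\{p\in\Z[t]\mid\deg p<M,\ \|p\|\leq M\}.
\]
The key step is that a stationary vector of length polynomial in $M$ already behaves geometrically on $\mathcal P_M$. The proof is in Appendix \ref{app:geo}.

\begin{lemma}\label{lem:geo}
Let $M\geq2$, and let $w\in\mathbb R^{14M^5+2}$ be $29M^4$-stationary with $w_0>0$. Then there is $r>0$ such that $\sgn w(p)=\sgn p(r)$ for all $p\in\mathcal P_M$ with $p(r)\neq0$.
\end{lemma}

We also need the \emph{Mahler measure} $\mathfrak M(p):=|c|\prod_i\max\{1,|\alpha_i|\}$ of a nonzero polynomial $p=c\prod_i(t-\alpha_i)$. It is multiplicative, it is at least $1$ for integer polynomials, and it satisfies \cite{Mahler60}
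\begin{equation}\label{eq:mahler}
\mathfrak M(p)\leq\|p\|\leq2^{\deg p}\,\mathfrak M(p).
\end{equation}

\begin{theorem}\label{thm:main}
Let $n\geq23$ and $M:=\lfloor2^{(n-13)/10}\rfloor$. Let $R$ satisfy NT, WCA and any two of CCON, TCON and BCON. Then there is an admissible list, with LG solution $G$, such that the following hold.
\begin{enumerate}
\item If the list is empty, $R$ ties all individuals at every ranking of size at most $M$. Otherwise, let $(\varepsilon,r,0)$ be its first criterion. Then at every such ranking and for all $x,y\in X$,
\[
\varepsilon\sum_k r^{k-1}x_k>\varepsilon\sum_k r^{k-1}y_k\quad\Longrightarrow\quad xP_\succsim y .
\]
\item $R_\succsim=G_\succsim$ for every ranking of size $m$ with $l$ classes such that $2^{l-1}m\leq M$.
\end{enumerate}
Conversely, every LG solution satisfies NT, WCA, CCON, TCON and BCON.
\end{theorem}

\begin{proof}
The converse follows from Proposition \ref{prop:LG}. Put $L:=15M^5$ and $H:=29M^5$. Then
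\[
3\bigl((L+1)H+2L\bigr)\leq1482M^{10}<2^{11}M^{10}\leq N .
\]
Let $w$ be the $H$-stationary vector of Proposition \ref{prop:scoring}. It represents $R$ on all rankings of size at most $M$, and their polynomials lie in $\mathcal P_M$.

\textbf{Multiples of one polynomial.} Let $h\in\mathcal P_M$. If $w(h)=0$, stationarity and linearity give $w(hg)=0$ for all $g\in\mathcal P_M$. If $w(h)\neq0$, consider the vector with entries
\[
\sgn w(h)\cdot w(t^kh),\qquad 0\leq k\leq14M^5+1 .
\]
It is well defined and $29M^4$-stationary, because $14M^5+M<L$ and $\|hp\|\leq M\|p\|$ for all $p$. Lemma \ref{lem:geo} gives $r_h>0$ such that
\begin{equation}\label{eq:h}
\sgn w(hg)=\sgn w(h)\cdot\sgn g(r_h)\quad\text{for all }g\in\mathcal P_M\text{ with }g(r_h)\neq0 .
\end{equation}

Let $\mathcal T$ be the finite set of nonzero $p\in\Z[t]$ with $2^{\deg p}\|p\|\leq M$. Every divisor $g\in\Z[t]$ of some $p\in\mathcal T$ lies in $\mathcal P_M$. Indeed, $\deg g\leq\log_2M<M$, and \eqref{eq:mahler} gives $\|g\|\leq2^{\deg p}\,\mathfrak M(p)\leq M$.

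\textbf{Construction of the list.} Start with $h=1$ and the empty list, and repeat the following step. Stop if $h$ divides no member of $\mathcal T$ in $\Z[t]$. Otherwise $h\in\mathcal P_M$; stop also if $w(h)=0$. In the remaining case put $r:=r_h$, and let $e\geq0$ be the multiplicity of $r$ as a root of $h$. Append the criteria $(1,r,j)$ for $j=0,\dots,e-1$, followed by $(\varepsilon,r,e)$, where
\[
\varepsilon:=\sgn\bigl(w(h)\,h^{(e)}(r)\bigr).
\]
If $r$ is transcendental, stop. Otherwise replace $h$ by $h\mu$, where $\mu\in\Z[t]$ is the primitive minimal polynomial of $r$. The degree of $h$ increases at each step, so the process ends. The list is admissible by construction.

\textbf{Proof of 1.} Since $1\in\mathcal T$, the list is empty exactly when $w(1)=0$. In that case $w$ vanishes on $\mathcal P_M$. Otherwise the first criterion is $(\sgn w(1),r_1,0)$, and the claim is \eqref{eq:h} with $h=1$.

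\textbf{Proof of 2.} The polynomial $p$ of such a ranking is $0$ or lies in $\mathcal T$. If $p=0$, both solutions give a tie. Let $p\in\mathcal T$. Suppose that, at the start of some step, $p=hg$ with $g\in\Z[t]$ and all criteria listed so far give a tie at $p$. This is true at the first step. Note that $g\in\mathcal P_M$.

If $w(h)=0$, the list ends and $w(p)=0$, so both solutions give a tie. Otherwise, by \eqref{eq:score}, the new criteria with $j<e$ give a tie. The last new criterion has score difference $\varepsilon r^eh^{(e)}(r)g(r)/e!$, whose sign is $\sgn w(h)\cdot\sgn g(r)$. If $g(r)\neq0$, the two verdicts agree by \eqref{eq:h}. If $g(r)=0$, then $r$ is algebraic, and $\mu$ divides $g$ in $\Z[t]$ by Gauss's lemma. The supposition then holds at the next step. Since the process is finite, the verdicts agree.
\end{proof}

Part 2 covers, for instance, all rankings of size at most $\sqrt M$ with at most $1+\frac12\log_2M$ classes.

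The theorems give characterizations with no size bound if the SRS must remain usable when more individuals arrive. Say that an SRS $R'$ on a finite set $Y\supseteq X$ \emph{extends} $R$ if $R'_\succsim$ restricts to $R_\succsim$ on $X$ for every ranking $\succsim$ of coalitions of $X$.

\begin{corollary}\label{cor:ext}
Let $R$ be an SRS on $X$, where $n\geq3$, and let $Y\supseteq X$ be finite.
\begin{enumerate}
\item Suppose $|Y|\geq n+1$. Then $R=R^L$ if and only if $R$ has an extension to $Y$ satisfying NT, WCA, WUVIP, CCON and TCON.
\item Suppose $|Y|\geq10(2^n+n)+13$. Then $R$ is an LG solution if and only if it has an extension to $Y$ satisfying NT, WCA and two of CCON, TCON and BCON.
\end{enumerate}
\end{corollary}

\begin{proof}
Lex-cel on $Y$ extends lex-cel on $X$, and an LG solution is extended by using the same list. For the converse in 1, take $z\in Y\setminus X$. A ranking of coalitions of $X$ omits $\{y,z\}$, so no pair $(x,y)$ from $X$ is saturated relative to $Y$, and Theorem \ref{thm:L} applies. For the converse in 2, apply Theorem \ref{thm:main} on $Y$. There $M\geq2^{2^n+n}$, while every ranking of coalitions of $X$ has $l\leq m<2^n$.
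\end{proof}

\subsection{Independence of the axioms and sharpness}

\begin{proposition}
The three axioms in Theorem \ref{thm:SL} are logically independent.
\end{proposition}

\begin{proof}
Ordering individuals by $\dot x_1$ satisfies AIAW and IDWS. Total indifference satisfies CCON and IDWS. Ordering by $\sum_k\dot x_k$ satisfies CCON and AIAW. None of these solutions is $R^{SL}$, so each violates the remaining axiom.
\end{proof}

Theorem \ref{thm:SL} corrects \cite[Proposition 6]{SAM}, which asserts that NT is independent of these three axioms. The solution $R^{SLNE}$ used there follows sign lex-cel, but breaks a tie by a fixed order when both individuals are absent from some class. It does not satisfy IDWS. If the fixed order favors $x$, this solution prefers $x$ at $\{\{z\}\}\succ\{\{y\},\{x,y\}\}$ and prefers $y$ at $\{\{z\}\}\succ\{\{y\}\}\succ\{\{x,y\}\}$.

The next result shows that the bound in Theorem \ref{thm:L} is exact and that Theorem \ref{thm:main} needs a size bound. Its proof is in Appendix \ref{app:star}.

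\begin{proposition}\label{prop:star}
For every $n\geq3$ there is a nonconstant SRS $R^*$ satisfying NT, WCA, WUVIP, CCON, TCON and BCON such that:
\begin{enumerate}
\item $R^*$ differs from $R^L$ at a ranking of size $2^{n-2}+1$;
\item there is no criterion $(\varepsilon,r,0)$ whose strict comparisons $R^*$ respects at all rankings.
\end{enumerate}
\end{proposition}

This also establishes the independence of IAWS asserted in \cite[Proposition 8]{SAM}. The solution proposed there orders individuals first by their total number of appearances, so it violates WUVIP at $\{\{x\}\}\succ\{\{y\},\{y,z\}\}$.

\section{Concluding remarks}\label{sec:end}

The table collects the three theorems. It refers to rankings of size $m$ with $l$ classes. The last two rows assume $n\geq23$, with $M=\lfloor2^{(n-13)/10}\rfloor$.

\begin{center}\small
\begin{tabular}{p{5.2cm}p{4.6cm}l}
\hline
Axioms & Conclusion & Rankings\\
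\hline
CCON, AIAW, IDWS & sign lex-cel & all\\
NT, WCA, WUVIP, CCON, TCON & lex-cel & $m\leq2^{n-2}$\\
NT, WCA, two consistencies & total indifference, or refines a signed geometric score & $m\leq M$\\
NT, WCA, two consistencies & an LG solution & $2^{l-1}m\leq M$\\
\hline
\end{tabular}
\end{center}

Within these ranges, symmetry and consistency account for the geometric form of the weights, and WUVIP then selects lex-cel. Two questions remain open. We have not optimized the exponent $1/10$ and do not know its best value. We also do not know whether part 2 of Theorem \ref{thm:main} holds on all rankings of size at most $2^{cn}$, for some $c>0$, with no further limit on the number of classes.

\appendix

\section{Proof of Lemma \ref{lem:geo}}\label{app:geo}

By stationarity all $w_k$ are positive. Also, for positive integers $a,b$ with $a+b\leq29M^4$, the sign of $w_{k+1}/w_k-a/b$ does not depend on $k$.

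If $w_1>w_0$, then $w^*_1<w^*_0$. By \eqref{eq:mirror} with $l=M$, if $r$ works for $w^*$, then $1/r$ works for $w$. After rescaling, we may therefore assume that $w_0=1$ and $\rho:=w_1\leq1$. The sequence $(w_k)$ is then nonincreasing.

\textbf{Step 1: extreme ratios.} Suppose that $\rho\leq1/M$. Then $w_{k+1}\leq w_k/M$ for all $k$. If the lowest term of a nonzero $p\in\mathcal P_M$ has degree $j$, the other terms contribute at most $(M-1)w_j/M<w_j$ to $w(p)$ in absolute value. So $w(p)$ has the sign of the lowest coefficient. The same holds for $p(1/M)$, and $r=1/M$ works.

Suppose that $\rho\geq1-M^{-2}$. Then $1-1/M<w_k\leq1$ for $k<M$, so $|w(p)-p(1)|<1$ on $\mathcal P_M$. As $p(1)$ is an integer, $r=1$ works.

From now on, all ratios $w_{k+1}/w_k$ lie strictly between $1/M$ and $1-M^{-2}$.

\textbf{Step 2: the first weights are exponentially close to geometric.} Let $s$ be the least index with $w_s\leq1/4$. Then $s\leq2M^2$ and $w_s>1/(4M)$. Put $J:=7M^3$ and $u_j:=t^{js}$ for $0\leq j\leq J$. These monomials have degree at most $14M^5$. Stationarity, applied to the shifts of $1-4t^s$ and $4Mt^s-1$, gives
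\begin{equation}\label{eq:ladder}
\frac{w(u_{j-1})}{4M}<w(u_j)\leq\frac{w(u_{j-1})}{4}\qquad(1\leq j\leq J).
\end{equation}
Define $w'(p):=w(tp)$, and for $0\leq j\leq J$ put
\begin{gather*}
\gamma_j:=\frac{w'(u_j)}{w(u_j)},\qquad \psi_j:=w'-\gamma_jw,\\
E_j:=w'(u_J)+\sum_{i=j}^{J-1}|\gamma_{i+1}-\gamma_i|\,w(u_i).
\end{gather*}
We claim that
\begin{equation}\label{eq:claim}
|\psi_j(t^k)|\leq E_j\quad\text{whenever }k\leq14M^5\text{ and }w_k<4M\,w(u_j).
\end{equation}

To prove this, expand $t^k$ greedily. Put $q_{j-1}:=t^k$, and for $i=j,\dots,J$ put
\[
d_i:=\lfloor w(q_{i-1})/w(u_i)\rfloor,\qquad q_i:=q_{i-1}-d_iu_i .
\]
Then $0\leq w(q_i)<w(u_i)$. By \eqref{eq:ladder} and the assumption on $w_k$, we have $0\leq d_i<4M$. So both $q_J$ and $u_J-q_J$ have norm at most $2+4M(J+1)\leq29M^4$. Stationarity now gives $0\leq w'(q_J)<w'(u_J)$. We also have $0\leq\gamma_Jw(q_J)<w'(u_J)$, and hence $|\psi_J(q_J)|\leq w'(u_J)$. Since $\psi_i(u_i)=0$, we have $\psi_J(q_{J-1})=\psi_J(q_J)$ and, for $j\leq i<J$,
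\[
\psi_i(q_{i-1})=\psi_i(q_i)=\psi_{i+1}(q_i)+(\gamma_{i+1}-\gamma_i)\,w(q_i).
\]
Summing these identities proves \eqref{eq:claim}.

For $1\leq j\leq J$, apply \eqref{eq:claim} to $u_{j-1}$, as \eqref{eq:ladder} permits. This gives
\[
E_{j-1}-E_j=|\gamma_j-\gamma_{j-1}|\,w(u_{j-1})=|\psi_j(u_{j-1})|\leq E_j .
\]
Therefore $E_0\leq2^Jw'(u_J)\leq2^Jw(u_J)\leq2^{-J}$. Next apply \eqref{eq:claim} with $j=0$. As $\gamma_0=\rho$, we get $|w_{k+1}-\rho w_k|\leq2^{-J}$ for $k<M$, and so $|w_k-\rho^k|\leq k2^{-J}$. Since $2^M\geq M$, it follows that
\begin{equation}\label{eq:approx}
|w(p)-p(\rho)|\leq M^22^{-J}\leq M^{2-7M^2}\qquad(p\in\mathcal P_M).
\end{equation}

\textbf{Step 3: choice of $r$.} We use Mahler's separation bound \cite{Mahler64}: distinct complex roots of a squarefree $F\in\Z[t]$ of degree $d\geq2$ are more than $d^{-(d+2)/2}\,\mathfrak M(F)^{1-d}$ apart.

Let $Z$ be the set of all complex roots of nonzero members of $\mathcal P_M$. Any two distinct points of $Z$ are roots of the squarefree part $F$ of a product of two such members. We have $\deg F\leq2M-2$, and $\mathfrak M(F)\leq M^2$ by \eqref{eq:mahler}. So the two points are more than $(2M)^{-M}M^{-4M}\geq M^{-6M}$ apart.

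Consequently, the open disc with center $\rho$ and radius $\eta:=M^{-7M}$ contains at most one point of $Z$. If it contains none, put $r:=\rho$. Otherwise let $r$ be that point. It is real because $Z$ and the disc are invariant under conjugation, and it is positive because $\rho>1/M>\eta$.

Let $p\in\mathcal P_M$ with $p(r)\neq0$. Then $p$ has no root in the disc, so $p(r)$ and $p(\rho)$ have the same sign. Factoring $p$ over $\mathbb C$ also gives
\[
|p(\rho)|\geq\eta^{M-1}=M^{7M-7M^2}>M^{2-7M^2}.
\]
By \eqref{eq:approx}, $w(p)$ has the sign of $p(\rho)$. \qed

\section{Proof of Proposition \ref{prop:star}}\label{app:star}

Put $q:=1-(N-1)t-t^2$. Call a ranking \emph{exceptional} for $(x,y)$ if its polynomial is $\pm t^jq$ for some $j\geq0$. Let $R^*$ reverse the verdict of lex-cel in exceptional cases and follow it otherwise. The verdict is an odd function of the polynomial, so $R^*$ is an SRS satisfying NT and WCA. An exceptional ranking has at least three classes, so WUVIP holds.

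\textbf{Consistency.} A ranking with polynomial $t^jq$ contains all $N$ coalitions of type $B$. Since $q(1)=1-N$, it contains exactly one coalition of type $A$, which lies strictly above all those of type $B$.

Consider any of the three sums of two disjoint rankings. If neither the sum nor a summand is exceptional, \eqref{eq:con} holds because it holds for lex-cel. If a summand has polynomial $0$, the polynomial of the sum is a shift of that of the other summand, and \eqref{eq:con} holds again. So suppose that both summands have nonzero polynomials. Up to exchanging $x$ and $y$, two cases remain.

First, a summand may have polynomial $t^jq$, and hence verdict $-1$. The other summand then has no coalition of type $B$, so its verdict is $1$.

Second, the sum may have polynomial $t^jq$ while neither summand is exceptional. The summand containing the coalition of type $A$ then has verdict $1$. The other has no coalition of type $A$, so its verdict is $-1$.

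In both cases the summands have opposite verdicts, and \eqref{eq:con} requires nothing.

\textbf{Claims 1 and 2.} The polynomial $q$ is realized by a ranking of size $N+1$, which proves 1. Suppose that $R^*$ respects all strict comparisons of $(\varepsilon,r,0)$. The polynomials $1$ and $1-Nt$ are realized by rankings with verdict $1$. Hence $\varepsilon=1$ and $r\leq1/N$. But then $q(r)\geq1/N-1/N^2>0$, whereas the verdict at $q$ is $-1$. This proves 2. \qed

\end{document}
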